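# Gaussian Variational Approximation of Logistic and Related Bayesian Regression Models in $\tilde O(\sqrt p)$ Least Squares Steps

Claude

*Autonomous unpublished manuscript*

## 1 Introduction

Variational approximations are used in place of Markov chain Monte Carlo chiefly for their speed. In a generalised linear model, the Gaussian variational approximation is commonly found by iterating its optimality equations, and each step is a weighted least squares fit (Opper and Archambeau 2009; Knowles and Minka 2011; Wand 2014; Khan and Lin 2017). Moran (2013) studied the statistical properties of the exact solution and showed that it is invariant under linear reparametrisation. We ask how many steps are needed to find that solution.

The standard global guarantees are polynomial in the condition number $\kappa$ of the log-posterior (Domke 2020; Lambert et al. 2022; Diao et al. 2023). For logistic regression with prior variance $\sigma^2$ one has $\kappa=1+\sigma^2\|X\|^2/4$, which grows linearly with the sample size even in regular problems. Park, Jang and Chen (2026) study acceleration and its limits under pointwise queries. The preprint arXiv:2612.16109 gives affine invariant rates for the natural gradient flow and its discretisations for general targets. Chen et al. (2023) obtained a local rate for that flow with logarithmic dependence on $\kappa$ in one dimension, and Arridge et al. (2018) studied the covariance iteration for Poisson data. Since the lower bound is concave (Challis and Barber 2013), cutting-plane methods avoid polynomial dependence on $\kappa$, but they use of order $p^2$ gradient evaluations for $p$ coefficients.

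This paper proves that the usual iteration, once damped and annealed, reaches accuracy $\varepsilon$ in
$$O\big(\sqrt p\,\log^4K+\log^2K\,\log(1/\varepsilon)\big)$$
steps (Result 2). For logistic and probit regression, $K=3+\sum_i(\sigma\|x_i\|+\sigma^2\|x_i\|^2)$. The result requires a Gaussian prior and convex losses whose derivatives have at most linearly growing increments, and it treats one-dimensional Gaussian integrals as exact. It holds for every design and every response, including separated data and $p>n$. In a variant, $p$ is replaced by one plus the Kullback–Leibler divergence of the solution from the prior. To our knowledge, this is the first global bound for the iteration that is polylogarithmic in the conditioning.

We then treat Poisson regression, where the bound also involves the largest fitted variance of a linear predictor. Finally, one-dimensional examples show that our damping and local rate have the best possible order for a constant step size, and that a constant step size without annealing can fail.

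The argument starts from two observations of Moran (2013): the invariance just mentioned, and the fact that the weighted predictor variances sum to about $p$. Its overall form is that of a path-following interior point method (Nesterov and Nemirovskii 1994). The closest result is the $\tilde O(\sqrt{\text{rank}})$ method for linear programs of Lee and Sidford (2019), which is built on Lewis weights (see Cohen and Peng 2015). Here the variational weights play that part. Annealing in $\tilde O(\sqrt p)$ stages with exact Gibbs distributions appears in Kalai and Vempala (2006) and Abernethy and Hazan (2016), and annealed variational Bayes in Katahira, Watanabe and Okada (2008). The view of the update as a regression on quadratic polynomials is due to Salimans and Knowles (2013).

## 2 Bayesian Generalised Linear Model

Let $x_1,\dots,x_n$ be non-zero vectors in $\mathbb R^p$, forming the rows of $X$. The data are regarded as fixed. The model is
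$$p(y\mid\beta)\propto\exp\Big\{-\sum_{i=1}^nf_i(x_i^T\beta)\Big\},\qquad \beta\sim N(0,\Omega^{-1}),$$
with $\Omega$ positive definite. A canonical exponential family has $f_i(\eta)=b(\eta)-y_i\eta$. Writing $f_i'$ for the right derivative, we impose two conditions:

(A1) each $f_i:\mathbb R\to\mathbb R$ is convex;

(A2) for some $G>0$, $|f_i'(0)|\le G$ and $|f_i'(\eta)-f_i'(\eta')|\le G(1+|\eta-\eta'|)$ for all $i,\eta,\eta'$.

Logistic regression, with any offsets, and probit regression satisfy these with $G=1$. Binomial, negative binomial (known size), Gaussian, quantile, Huber and hinge losses are also covered. The Poisson loss fails (A2) and is treated in Section 5.

Let $s_{0i}=(x_i^T\Omega^{-1}x_i)^{1/2}$, and put
$$K=3+G\sum_{i=1}^n(s_{0i}+s_{0i}^2),\qquad L=20\log K .\tag{1}$$
From here on, $\|\cdot\|$ without a subscript is the Euclidean norm of a vector or the Frobenius norm of a matrix. Constants in $O(\cdot)$ are universal.

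## 3 Gaussian Variational Approximation by Annealed Iteration

### 3.1 The Iteration

For $q=N(\mu,\Sigma)$, write $m_i=x_i^T\mu$ and $v_i=s_i^2=x_i^T\Sigma x_i$. Let $B_i(m,v)=\mathbb Ef_i(m+\sqrt vZ)$ with $Z\sim N(0,1)$. Its $j$th derivative in $m$, evaluated at $(m_i,v_i)$, is denoted $B_i^{(j)}$. The function $B_i$ is smooth for $v>0$ and satisfies $\partial_vB_i=\frac12\partial_m^2B_i$.

Fix $a\in\{1,K^{-2}\}$. For $0\le\tau\le1$ define
$$U_\tau(\beta)=\tfrac12\max(\tau,a)\,\beta^T\Omega\beta+\tau\sum_if_i(x_i^T\beta),\qquad F_\tau(q)=\mathbb E_q[U_\tau+\log q].$$
Up to a constant, $-F_1$ is the variational lower bound on $\log p(y)$.

As a function of $\mu$ and the Cholesky factor of $\Sigma$, $F_\tau$ is strictly convex and coercive (compare Challis and Barber 2013). It therefore has exactly one stationary point $\hat q_\tau$, which is its minimiser. Our target is $\hat q=\hat q_1=N(\hat\mu,\hat\Sigma)$.

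The stationarity equations are $g=0$ and $H=\Sigma^{-1}$, where
$$g=\max(\tau,a)\,\Omega\mu+\tau\sum_iB_i^{(1)}x_i,\qquad H=\max(\tau,a)\,\Omega+\tau\sum_iB_i^{(2)}x_ix_i^T .$$
We measure their violation by
$$\delta_\tau(q)^2=g^T\Sigma g+\tfrac12\|\Sigma^{1/2}H\Sigma^{1/2}-I\|^2 .$$
The fixed-point update with step size $\alpha\in(0,1]$ is
$$\Sigma_+^{-1}=(1-\alpha)\Sigma^{-1}+\alpha H,\qquad \mu_+=\mu-\alpha\Sigma_+g .\tag{2}$$

**Algorithm.** Set $\alpha=1/(12L)$, $r=1/(140L)$, $\tau_0=0$ and $q_0=N(0,(a\Omega)^{-1})$. For $k=0,1,\dots$:

1. Let $\tau_{k+1}$ be the largest $\tau\in[\tau_k,1]$ with $\delta_\tau(q_k)\le r$.
2. Obtain $q_{k+1}$ from $q_k$ by (2) with $\tau=\tau_{k+1}$.

Step 1 is explicit, because $\delta_\tau(q_k)^2$ is quadratic in $\tau$ on $[0,a]$ and on $[a,1]$. An iteration uses $2n$ one-dimensional integrals and $O(np^2+p^3)$ arithmetic operations. We assume that these are carried out exactly.

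Let $\mathcal G$ be the set of Gaussians with $\Sigma^{-1}\succeq a\Omega$. Since $H\succeq a\Omega$, this set contains every $\hat q_\tau$ and is preserved by (2) for every step size in $[0,1]$. It also contains $q_0$.

### 3.2 An Invariant Form

Let $\mathcal P$ be the space of polynomials in $\beta$ of degree at most two, modulo constants. Each Gaussian $q$ gives it an inner product $\langle\psi,\chi\rangle_q=\operatorname{Cov}_q(\psi,\chi)$. In the coordinates $z=\Sigma^{-1/2}(\beta-\mu)$,
$$\psi=h^Tz+z^TSz\quad(S=S^T)\qquad\text{has}\qquad\|\psi\|_q^2=\|h\|^2+2\|S\|^2.\tag{3}$$
In these coordinates the tilt $q_t\propto qe^{t\psi}$ has covariance $(I-2tS)^{-1}$ and mean $t(I-2tS)^{-1}h$. At $t=0$ its mean and covariance have derivatives $h$ and $2S$.

By Gaussian integration by parts, the orthogonal projection of $U_\tau+\log q$ on $\mathcal P$ is
$$R_\tau(q)=g^T(\beta-\mu)+\tfrac12(\beta-\mu)^T(H-\Sigma^{-1})(\beta-\mu).$$
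We call this the residual. Direct calculation gives
$$\delta_\tau(q)=\|R_\tau(q)\|_q,\qquad q_+\propto q\,e^{-\alpha R_\tau(q)},\qquad \frac{d}{dt}F_\tau(q_t)\Big|_{t=0}=\langle R_\tau(q),\psi\rangle_q .\tag{4}$$
For fixed $\tau$, define the linear map $J_q:\mathcal P\to\mathcal P$ by $J_q\psi=\frac{d}{dt}R_\tau(q_t)|_{t=0}$.

## 4 Convergence

### 4.1 Local Convergence

Throughout this subsection $\tau\in[0,1]$ is fixed, and we drop it from $R$, $\delta$ and $F$. We need four lemmas. The first says that the inner product changes slowly.

**Lemma 1.** *If $\|\psi\|_q=\theta<1/2$, then $q'\propto qe^\psi$ is Gaussian, and for all $\chi\in\mathcal P$,*
$$(1-2\theta)\|\chi\|_q\le\|\chi\|_{q'}\le(1-2\theta)^{-1}\|\chi\|_q .$$

*Proof.* Write $\psi$ as in (3). Since $2\|S\|<1$, the tilt $q_t$ is Gaussian for $0\le t\le1$. The variance of $\chi=k^Tz+z^TNz$ under $z\sim N(m,V)$ is $(k+2Nm)^TV(k+2Nm)+2\operatorname{tr}(NVNV)$. Its derivative along $q_t$ at $t=0$ is
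$$4k^TNh+2k^TSk+8\operatorname{tr}(N^2S).$$
In absolute value this is at most $(\sqrt2\|h\|+4\|S\|)\|\chi\|_q^2\le4\|\psi\|_q\|\chi\|_q^2$.

The same calculation applies at every $t$, so $|\frac d{dt}\log\|\chi\|_{q_t}|\le2\|\psi\|_{q_t}$. Taking $\chi=\psi$ gives $\|\psi\|_{q_t}\le\theta/(1-2t\theta)$. Integration over $[0,1]$ completes the proof. □

By (A1), the second derivative of $f_i$ is a non-negative measure $\nu_i$. With $\phi$ the standard normal density, define
$$c_{ij}=\tau s_i\int w^j\phi(w)\,\nu_i(d\eta),\qquad w=\frac{\eta-m_i}{s_i},\qquad j=0,1,2.$$
Differentiating $B_i^{(2)}=s_i^{-1}\int\phi(w)\,\nu_i(d\eta)$ in $m_i$ gives
$$\tau s_i^2B_i^{(2)}=c_{i0},\qquad\tau s_i^3B_i^{(3)}=c_{i1},\qquad\tau s_i^4B_i^{(4)}=c_{i2}-c_{i0}.\tag{5}$$
The Cauchy–Schwarz inequality gives $c_{i1}^2\le c_{i0}c_{i2}$. Let $u_i=\Sigma^{1/2}x_i/s_i$, which is a unit vector.

**Lemma 2.** *The map $J_q$ is self-adjoint for $\langle\cdot,\cdot\rangle_q$. For $\psi$ as in (3), with $\xi_i=u_i^Th$ and $\zeta_i=u_i^TSu_i$,*
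$$\langle\psi,J_q\psi\rangle_q=\|h\|^2+2\|S\|^2+\sum_i\big\{2c_{i1}\xi_i\zeta_i+(c_{i2}-c_{i0})\zeta_i^2\big\}.\tag{6}$$

*Proof.* With $\eta_i=x_i^T\beta$, we have in $\mathcal P$
$$R(q)=\log q+\tfrac12\max(\tau,a)\beta^T\Omega\beta+\tau\sum_i\big\{B_i^{(1)}(\eta_i-m_i)+\tfrac12B_i^{(2)}(\eta_i-m_i)^2\big\}.$$
Along the tilt, $\dot m_i=s_i\xi_i$ and $\dot v_i=2s_i^2\zeta_i$. Also $\dot B_i^{(j)}=B_i^{(j+1)}\dot m_i+\frac12B_i^{(j+2)}\dot v_i$. When we differentiate $R$, the two terms in $B_i^{(2)}\dot m_i(\eta_i-m_i)$ cancel. Using (5) and $\eta_i-m_i=s_iu_i^Tz$, we obtain
$$J_q\psi=\psi+\sum_i\Big[c_{i1}\zeta_i\,u_i^Tz+\tfrac12\{c_{i1}\xi_i+(c_{i2}-c_{i0})\zeta_i\}(u_i^Tz)^2\Big].$$
A second polynomial $\psi'$ has covariance $\xi_i'$ with $u_i^Tz$ and covariance $2\zeta_i'$ with $(u_i^Tz)^2$. Hence
$$\langle\psi',J_q\psi\rangle_q=\langle\psi',\psi\rangle_q+\sum_i\big\{c_{i1}(\zeta_i\xi_i'+\xi_i\zeta_i')+(c_{i2}-c_{i0})\zeta_i\zeta_i'\big\}.$$
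This is symmetric and gives (6). □

The next lemma is the source of the logarithm. Curvature lying more than $\sqrt L$ standard deviations from the mean is negligible.

**Lemma 3.** *For every $q\in\mathcal G$, $\ \sum_i(c_{i2}-Lc_{i0})_+\le1$.*

*Proof.* We have
$$c_{i2}-Lc_{i0}\le s_i\int_{w^2>L}w^2\phi(w)\,d\nu_i\le\frac{s_ie^{-L/4}}{\sqrt{2\pi}}\int w^2e^{-w^2/4}\,d\nu_i .$$
By (A2), each set $\{j<w\le j+1\}$, $j\in\mathbb Z$, has $\nu_i$-measure at most $G(1+s_i)$. The suprema of $w^2e^{-w^2/4}$ over these sets sum to less than $11$. The last expression is therefore at most $5Gs_i(1+s_i)e^{-L/4}$.

On $\mathcal G$ we have $s_i\le Ks_{0i}$. By (1), the sum over $i$ is at most $5K^3K^{-5}\le1$. □

**Lemma 4.** *If $q\in\mathcal G$ and $\delta(q)\le1/(25L)$, then the eigenvalues of $J_q$ lie in $[1/(17L),\,3L]$.*

*Proof.* Put $\theta=\sqrt2\,\delta(q)\le1/(16L)$. Then
$$\sum_ic_{i0}u_iu_i^T\preceq\Sigma^{1/2}H\Sigma^{1/2}\preceq(1+\theta)I .$$
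Since $\zeta_i^2\le\|Su_i\|^2$, it follows that
$$A^2:=\sum_ic_{i0}\xi_i^2\le(1+\theta)\|h\|^2,\qquad\sum_ic_{i0}\zeta_i^2\le(1+\theta)\|S\|^2 .$$
Lemma 3 and $\zeta_i^2\le\|S\|^2$ then give
$$D^2:=\sum_ic_{i2}\zeta_i^2\le\{L(1+\theta)+1\}\|S\|^2\le2L\|S\|^2 .$$
Moreover $|\sum_ic_{i1}\xi_i\zeta_i|\le AD$.

For the upper bound, (6) is at most $\|h\|^2+2\|S\|^2+A^2+2D^2\le3L\|\psi\|_q^2$.

For the lower bound, use $(1-\theta)\|S\|^2\ge\frac14\|S\|^2+D^2/(8L)$ and then minimise over $D$:
$$\begin{aligned}\langle\psi,J_q\psi\rangle_q&\ge\|h\|^2+\tfrac14\|S\|^2+\Big(1+\frac1{8L}\Big)D^2-2AD\\&\ge\Big(1-\frac{1+\theta}{1+1/(8L)}\Big)\|h\|^2+\tfrac14\|S\|^2\\&\ge\frac{\|h\|^2}{16L+2}+\tfrac14\|S\|^2\ \ge\ \frac{\|\psi\|_q^2}{17L}.\end{aligned}$$
□

**Result 1.** *Assume (A1)–(A2). Let $q=N(\mu,\Sigma)\in\mathcal G$ have $\delta=\delta_\tau(q)\le r$. Then the update (2) with $\alpha=1/(12L)$ satisfies*
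$$\delta_\tau(q_+)\le\Big(1-\frac1{480L^2}\Big)\delta .\tag{7}$$
*Furthermore, with $\hat\mu_\tau$ the mean of $\hat q_\tau$,*
$$F_\tau(q)-F_\tau(\hat q_\tau)\le30L\delta^2,\qquad\|\log(\hat q_\tau/q)\|_q\le81L\delta,\qquad\|\Sigma^{-1/2}(\hat\mu_\tau-\mu)\|\le81L\delta,\tag{8}$$
$$e^{-81L\delta}\|\chi\|_q\le\|\chi\|_{\hat q_\tau}\le e^{81L\delta}\|\chi\|_q\qquad(\chi\in\mathcal P).\tag{9}$$

Note that $81L\delta<1$ and $e^{81L\delta}<2$.

*Proof.* Write $R=R(q)$, and for $0\le t\le\alpha$ let $q_t\propto qe^{-tR}$. These Gaussians lie in $\mathcal G$. We use the subscript $t$ for $q_t$. By the definition of $J$,
$$R(q_t)=R-\int_0^tJ_uR\,du .\tag{10}$$
By Lemma 1, $\|\cdot\|_t$ and $\|\cdot\|_0$ agree within the factor $\omega=(1-2\alpha\delta)^{-1}$, and $\omega^2\le1+4.1\alpha\delta\le1.001$.

If $\delta(q_u)\le1/(25L)$ for all $u\le t$, then Lemma 4 and (10) give
$$\delta(q_t)\le\omega(1+3L\alpha\omega^2)\delta\le1.3\,\delta<1/(25L).\tag{11}$$
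By continuity, (11) and the conclusion of Lemma 4 hold on all of $[0,\alpha]$.

Let $E=\int_0^\alpha\langle R,J_tR\rangle_t\,dt$. Lemma 4 gives $E\ge\alpha\delta^2/(17L\omega^2)$. With self-adjointness it also gives $\|J_tR\|_t^2\le3L\langle R,J_tR\rangle_t$, so
$$\Big\|\int_0^\alpha J_tR\,dt\Big\|_0^2\le3L\alpha\omega^2E=\tfrac14\omega^2E .$$
The symmetric form $\langle\cdot,\cdot\rangle_0-\langle\cdot,\cdot\rangle_t$ has norm at most $\omega^2-1$ with respect to $\|\cdot\|_t$. Hence
$$\int_0^\alpha\langle R,J_tR\rangle_0\,dt\ge E-\tfrac14\omega^2(\omega^2-1)\delta^2 .$$
Expanding the square in (10) now yields
$$\|R(q_\alpha)\|_0^2\le\delta^2-(2-\tfrac14\omega^2)E+\tfrac12\omega^2(\omega^2-1)\delta^2\le\Big(1-\frac{\alpha}{10L}+2.1\alpha\delta\Big)\delta^2 .$$
Passing to $\|\cdot\|_\alpha$ costs a factor $\omega^2$. Since $\delta\le1/(140L)$,
$$\delta(q_+)^2\le\Big(1-\frac\alpha{10L}+6.2\alpha\delta\Big)\delta^2\le\Big(1-\frac\alpha{20L}\Big)\delta^2 .$$
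Thus $\delta(q_+)\le(1-\alpha/(40L))\delta$, which is (7).

For the remaining claims, repeat the update at the same $\tau$. This gives $q^{(0)}=q,q^{(1)},\dots$, whose residual norms $\delta_k$ satisfy
$$\sum_k\alpha\delta_k\le40L\delta,\qquad\sum_k\alpha\delta_k^2\le20L\delta^2 .$$
By Lemma 1, each $\|\cdot\|_{q^{(k)}}$ agrees with $\|\cdot\|_q$ within the factor $\prod_k(1-2\alpha\delta_k)^{-1}\le e^{81L\delta}<2$. Applied to linear polynomials, this gives $\Sigma/4\preceq\Sigma^{(k)}\preceq4\Sigma$.

It follows that $\log(q^{(k)}/q)=-\alpha\sum_{j<k}R(q^{(j)})$ converges in $\mathcal P$ to a limit of $q$-norm at most $80L\delta$. The limiting density is a non-degenerate Gaussian with zero residual, so it is $\hat q_\tau$. This proves (9) and the second bound in (8).

By (2), step $k$ moves $\Sigma^{-1/2}\mu^{(k)}$ by at most $2\alpha(g_k^T\Sigma^{(k+1)}g_k)^{1/2}\le2\omega\alpha\delta_k$. By (4) and (11), it changes $F$ by at most $1.3\,\omega\alpha\delta_k^2$. Summing over $k$ gives the other two bounds in (8). □

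### 4.2 Global Convergence

Call $q=N(\mu,\Sigma)$ *$\varepsilon$-accurate* if its lower bound on $\log p(y)$ is within $\varepsilon$ of the best Gaussian lower bound and, for every $x\ne0$,
$$|x^T(\mu-\hat\mu)|\le\varepsilon\,(x^T\Sigma x)^{1/2},\qquad e^{-\varepsilon}\le\Big(\frac{x^T\Sigma x}{x^T\hat\Sigma x}\Big)^{1/2}\le e^{\varepsilon}.$$
Let $\mathcal I=\mathrm{KL}(\hat q\,\|\,N(0,\Omega^{-1}))$. The following is our main result.

**Result 2.** *Assume (A1)–(A2), and let $0<\varepsilon<1$. The algorithm is well defined. It reaches an iterate with $\tau_k=1$ and $\delta_1(q_k)\le\varepsilon r$, and any such iterate is $\varepsilon$-accurate. The number of iterations required is*

*(a) $O\big(\sqrt p\,L^4+L^2\log(1/\varepsilon)\big)$ if $a=K^{-2}$;*

*(b) $O\big((1+\sqrt{\mathcal I})L^4+L^2\log(1/\varepsilon)\big)$ if $a=1$.*

*Proof.* We have $\delta_0(q_0)=0$. By (7) and induction, every iterate lies in $\mathcal G$ and satisfies
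$$\delta_{\tau_k}(q_k)\le r-\frac r{480L^2}.\tag{12}$$
So Step 1 is always possible. Once $\tau_k=1$, a further $\lceil480L^2\log(1/\varepsilon)\rceil$ iterations give $\delta_1\le\varepsilon r$. Accuracy then follows from (8) and (9). It remains to count the iterations with $\tau_k<1$.

*The first step.* For $\tau\le a$, $R_\tau(q_0)$ is the projection of $\tau\sum_if_i(x_i^T\beta)$ on $\mathcal P$. By the Gaussian Poincaré inequality and (A2), the $i$th loss has standard deviation at most $Gs_i(2+s_i)$ under $q_0$. Thus $\delta_\tau(q_0)\le2K^3\tau$. It follows that $\tau_1\ge r/(2K^3)$, and so $\log(1/\tau_1)\le L$.

*Later steps.* Let $(q,\tau)=(q_k,\tau_k)$ with $k\ge1$, and let $\tau'=(1+\gamma)\tau$ with $\gamma\geq0$. The definition of the residual gives
$$R_{\tau'}(q)=(1+\gamma)R_\tau(q)-\gamma\ell,\qquad\ell=\begin{cases}\log(q/q_0),&\tau'\le a,\\ \log q,&\tau\ge a.\end{cases}$$
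Suppose that $\|\ell\|_q\le\Delta$ at every iterate with $\tau_k<1$. Then $\delta_{\tau'}(q)\le\delta_\tau(q)+\gamma(1+\Delta)$. By (12), each iteration either reaches the next of the values $a$ and $1$, or multiplies $\tau$ by at least
$$1+\frac r{480L^2(1+\Delta)} .$$
Hence $\tau_k=1$ after $O((1+\Delta)L^4)$ iterations.

*The size of $\Delta$.* If $\tau\ge a$, then $\|\ell\|_q=\sqrt{p/2}$. This case arises with $\tau<1$ only in (a).

Suppose that $\tau<a$. By (8) and (9),
$$\|\log(q/q_0)\|_q\le1+2\|\log(\hat q_\tau/q_0)\|_{\hat q_\tau}.$$
For the rest of the proof write $\hat q_\tau=N(\mu,\Sigma)$. Let $\lambda_1,\dots,\lambda_p\in(0,1]$ be the eigenvalues of $a\Sigma^{1/2}\Omega\Sigma^{1/2}$, and put $d^2=a\mu^T\Omega\mu$. By (3),
$$\|\log(\hat q_\tau/q_0)\|_{\hat q_\tau}^2=a^2\mu^T\Omega\Sigma\Omega\mu+\tfrac12\sum_j(1-\lambda_j)^2\le d^2+\tfrac12\sum_j(1-\lambda_j)^2.\tag{13}$$

Consider (a). Integration by parts and the monotonicity of $f_i'$ give, with $\eta_i\sim N(m_i,v_i)$,
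$$m_iB_i^{(1)}=\mathbb E[\eta_if_i'(\eta_i)]-v_iB_i^{(2)}\ge m_if_i'(0)-v_iB_i^{(2)} .$$
Also $\tau\sum_iv_iB_i^{(2)}\le\operatorname{tr}(H\Sigma)=p$ and $|m_i|\le s_{0i}d/\sqrt a$. Therefore
$$0=\mu^Tg\ge d^2-\tau Kd/\sqrt a-p\ge d^2-d-p .$$
So $d\le\sqrt p+1$, and (13) allows $\Delta=O(\sqrt p)$.

Consider (b), where $q_0$ is the prior. Since $\frac12(1-\lambda)^2\le\lambda-1-\log\lambda$ on $(0,1]$, the right side of (13) is at most $2\,\mathrm{KL}(\hat q_\tau\|q_0)$. Up to a constant, $F_\tau(q)=\tau\mathbb E_q\sum_if_i+\mathrm{KL}(q\|q_0)$. Adding the inequalities
$$F_\tau(\hat q_\tau)\le F_\tau(\hat q)\qquad\text{and}\qquad\tau F_1(\hat q)\le\tau F_1(\hat q_\tau)$$
cancels the losses and leaves $(1-\tau)\mathrm{KL}(\hat q_\tau\|q_0)\le(1-\tau)\mathcal I$. So we may take $\Delta=1+2\sqrt{2\mathcal I}$. □

For logistic regression in the setting of Moran (2013), with fixed $p$, a fixed prior and bounded covariates, $O(\log^4n)$ passes through the data give accuracy $1/n$. Part (b) has no explicit dependence on $p$. It therefore also suits Gaussian process classification, where $p=n$.

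## 5 Poisson Regression and Posterior Modes

### 5.1 Poisson Regression

Let $f_i(\eta)=e^\eta-y_i\eta$ with $y_i\geq0$. The definitions of Section 3 at $\tau=1$, and Lemma 2, do not depend on (A2) and remain valid. Put
$$K_0=3+n+\sum_i(y_i+s_{0i}+s_{0i}^2),\qquad\hat v=\max_ix_i^T\hat\Sigma x_i .$$
For $M>0$, let $f_i^M$ equal $f_i$ on $(-\infty,M]$ and continue along its tangent beyond $M$. These losses satisfy (A1)–(A2) with $G=e^M+\max_iy_i$, and
$$0\le f_i(\eta)-f_i^M(\eta)\le e^{2\eta-M}.\tag{14}$$

Start with $M=\log(K_0/\varepsilon)$. Run the algorithm of Result 2(a) on the losses $f_i^M$ until $\tau=1$ and $\delta_1\le\varepsilon r$. Accept its output if
$$\sum_i\exp(2m_i+2v_i-M)\le\varepsilon/2 .\tag{15}$$
Otherwise double $M$ and restart. No knowledge of $\hat v$ is needed.

**Result 3.** *For Poisson regression and $0<\varepsilon<1$, this procedure stops after a total of*
$$O\big(\sqrt p\,\{\hat v+\log(K_0/\varepsilon)\}^4\big)$$
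*iterations. The Poisson lower bound at its output is within $\varepsilon$ of the best Gaussian lower bound.*

*Proof.* Let $F$ and $F^M$ be the original and truncated objectives at $\tau=1$. For an accepted output $q$, (8), (14) and (15) give
$$F(q)\le F^M(q)+\varepsilon/2\le\min F^M+\varepsilon\le\min F+\varepsilon .$$

A run has $L=O(M)$ and takes $O(\sqrt p\,M^4)$ iterations. It therefore suffices to show that (15) holds whenever $M\ge C\{\hat v+\log(K_0/\varepsilon)\}$, for a universal constant $C$.

We first bound the means $\hat m_i=x_i^T\hat\mu$. With $w_i=\exp(\hat m_i+\frac12x_i^T\hat\Sigma x_i)$, the equation $\hat\mu^Tg=0$ gives
$$\sum_iw_i\hat m_i=\sum_iy_i\hat m_i-\hat\mu^T\Omega\hat\mu\le\tfrac14\Big(\sum_iy_is_{0i}\Big)^2 .$$
Each term on the left is at least $-e^{\hat v/2}$, so each is at most $K_0^4e^{\hat v/2}$. Hence $\hat m_i\le\hat v/2+4\log K_0$.

The Gaussian $\hat q$ belongs to $\mathcal G$. Its residual for the truncated problem is the projection of $\sum_i(f_i^M-f_i)$. By (14), this has norm at most
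$$\sum_i\exp(2\hat m_i+4\hat v-M)\le K_0^9e^{5\hat v-M},$$
which is at most $r$ when $C$ is large.

Result 1 now applies to both $\hat q$ and the output $q$, and compares each with the truncated optimum. By (8) and (9), the output has $v_i\le16\hat v$ and $m_i\le\hat m_i+5\sqrt{\hat v}$. The left side of (15) is thus at most $K_0^9\exp(33\hat v+10\sqrt{\hat v}-M)$. This is at most $\varepsilon/2$ when $C$ is large. □

### 5.2 Posterior Modes

The same iteration solves the penalised likelihood problem. This gives an iteration count of the Lee–Sidford type for every loss satisfying (A1)–(A2), without constructing a barrier for the loss.

**Result 4.** *Assume (A1)–(A2), and let $0<\varepsilon<1$. A vector $\mu$ with $U_1(\mu)\le\min U_1+\varepsilon$ can be found in $O(\sqrt p\,\log^4(pK/\varepsilon))$ iterations.*

*Proof.* Let $T=3p/\varepsilon$. Apply Result 2(a) with prior precision $T\Omega$ and losses $Tf_i$, and stop as soon as $\tau=1$. This change multiplies $K$ by at most $T$.

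Let $q=N(\mu,\Sigma)$ be the output and $q^*=N(\mu^*,\Sigma^*)$ the optimum. For any $\beta_0$, convexity and stationarity give
$$T\{\mathbb E_{q^*}U_1-U_1(\beta_0)\}\le T\,\mathbb E_{q^*}[\nabla U_1(\beta)^T(\beta-\beta_0)]=\operatorname{tr}(H\Sigma^*)=p .$$
By Result 1, the objective at $q$ is within $1$ of its minimum and $\Sigma\preceq4\Sigma^*$. Hence $T\mathbb E_qU_1\le T\mathbb E_{q^*}U_1+1+p\log2$. By Jensen's inequality, $U_1(\mu)-\min U_1\le3p/T=\varepsilon$. □

## 6 Limits of Constant Step Sizes

In this section $\tau=1$ and $\alpha$ is an arbitrary constant. By (4), the derivative of the update at $\hat q$ is $I-\alpha J_{\hat q}$. We call its spectral radius the *local rate*.

Let $\lambda_-$ and $\lambda_+$ be the smallest and largest eigenvalues of $J_{\hat q}$. The fixed point is unstable if $\alpha>2/\lambda_+$. Consequently, every $\alpha>0$ has local rate at least $1-2\lambda_-/\lambda_+$.

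### 6.1 Damping

**Result 5.** *Let $n=p=1$, $x_1=1$ and $\Omega=\sigma^{-2}$, and let $\sigma\to\infty$.*

*(a) For logistic regression with $y_1=1$, $\ \lambda_+\sim\log\sigma$ and $\lambda_-\sim1/\log\sigma$.*

*(b) For Poisson regression with $y_1=0$, $\ \hat v\sim\sqrt2\,\sigma$, $\ \lambda_+\sim\hat v/2$ and $\lambda_-\sim4/\hat v$.*

In (a), $L$ is of order $\log\sigma$. So the step size of order $1/L$ and the contraction of order $1/L^2$ in Result 1 cannot be improved. Part (b) shows that, for the Poisson iteration with a constant step size, polynomial dependence on $\hat v$ is unavoidable.

*Proof.* Write $\hat q=N(m,s^2)$ and $c_j=c_{1j}$. Stationarity gives $c_0=1-s^2/\sigma^2$. By (6),
$$\operatorname{tr}J_{\hat q}=2+\tfrac12(c_2-c_0),\qquad\det J_{\hat q}=1+\tfrac12(c_2-c_0-c_1^2).\tag{16}$$

(a) Here $f(\eta)=\log(1+e^{-\eta})$, and $f''$ is the density of a standard logistic variable $Y$. With $\Phi$ the standard normal distribution function,
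$$\frac m{\sigma^2}=\mathbb E\,\Phi\Big(\frac{Y-m}s\Big)>0,\qquad c_0=s\,\mathbb E\,\phi\Big(\frac{Y-m}s\Big).$$
Compare the objective at $\hat q$ with its value at the Gaussian of mean $\sigma$ and standard deviation $\sigma/(2\sqrt{\log\sigma})$, under which $\mathbb Ef=O(1)$. As $f\ge0$, we obtain
$$\frac{m^2}{2\sigma^2}+\log\frac\sigma s\le\tfrac12\log\log\sigma+O(1).$$
Both terms on the left are non-negative. Hence $\log s\sim\log\sigma$, and $t=m/s$ satisfies $t/s\to0$.

The ratios $\phi(Y/s-t)/\phi(t)$ and $\Phi(Y/s-t)/\Phi(-t)$ therefore tend to $1$. By log-concavity of $\phi$ and $\Phi$, they are at most $e^{(t+1)|Y|/s}$, which is at most $e^{|Y|/2}$ for large $\sigma$. Dominated convergence gives
$$c_0\sim s\phi(t),\qquad\frac{ts}{\sigma^2}\sim\Phi(-t),\qquad\frac{c_1}{c_0}=-t+o(1),\qquad\frac{c_2}{c_0}-\frac{c_1^2}{c_0^2}\to0 .$$

Since $c_0\le1$ and $s\to\infty$, we have $t\to\infty$. Then $\Phi(-t)\sim\phi(t)/t$ gives $t^2(1-c_0)=t^2s^2/\sigma^2\sim c_0$. It follows that $c_0\to1$, $t^2(1-c_0)\to1$ and $t^2\sim2\log\sigma$.

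In particular $c_2\sim2\log\sigma$ and $c_2-c_1^2\to1$. By (16), the trace is asymptotic to $\log\sigma$ and the determinant tends to $1$.

(b) Put $v=s^2$ and $w=e^{m+v/2}$. The equations $m=-\sigma^2w$ and $w=1/v-1/\sigma^2$ give
$$\frac v2=\frac{\sigma^2}v-1+\log\Big(\frac1v-\frac1{\sigma^2}\Big).$$
The left side increases in $v$ and the right side decreases. Substituting constant multiples of $\sigma$ for $v$ shows that $v\sim\sqrt2\sigma$.

Thus $c_0\to1$ and $(1-c_0)v\to2$. By (5), $c_1=sc_0$ and $c_2=(1+v)c_0$. By (16), the trace is asymptotic to $v/2$ and the determinant tends to $2$. □

### 6.2 Annealing

**Result 6.** *Consider logistic regression with an intercept only, prior $N(0,1)$ and common offset $-3\log n$. Let $n$ be even, with $n/2$ successes. Apply (2) with $\tau=1$ and a constant $\alpha\in(0,1]$, starting from the prior.*

*(a) If $\alpha\ge5\sqrt{(\log n)/n}$, the iteration does not converge.*

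*(b) Otherwise, its local rate is at least $1-5\sqrt{(\log n)/n}$.*

On the same data, the annealed algorithm needs $O(\log^4n+\log^2n\log(1/\varepsilon))$ iterations.

*Proof.* Taking $S=0$ in (6) shows that $\lambda_-\le1$, which proves (b).

For (a), let $o=3\log n$. The hypothesis on $\alpha$ forces $n>100$. The total loss has derivative $\frac n2\tanh\{(\beta-o)/2\}$, and its second derivative is at most $ne^{-|\beta-o|}$.

Suppose that $|\mu-o|\ge o$ and $1\le\Sigma^{-1}\le1+2/n^2$. Taking Gaussian expectations gives
$$1\le H\le1+2/n^2,\qquad\big|g-\mu-\tfrac n2\operatorname{sgn}(\mu-o)\big|\le2/n^2 .$$
So $\Sigma_+^{-1}$ lies in the same interval as $\Sigma^{-1}$. Put $u=2\mu/(\alpha n)$ and $\theta=8/n^2\le\alpha/4$. If $|u|\le2$, then (2) gives
$$|u_+-(1-\alpha)u+\operatorname{sgn}(\mu-o)|\le\theta .\tag{17}$$

Let $I_-=[-1-\theta,0]$ and $I_+=[\alpha-2\theta,1+\theta]$. If $u\in I_-$, then $\mu\le0$. If $u\in I_+$, then $\mu\ge\alpha^2n/4\ge2o$. Thus (17) applies on both intervals, and it maps each into the other.

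The prior has $\Sigma=1$ and $u=0\in I_-$. The mean therefore alternates forever between $(-\infty,0]$ and $[2o,\infty)$. □

## 7 Conclusion

For Gaussian priors and losses satisfying (A1)–(A2), the optimality equations of Gaussian variational approximation give a path-following method. Its iteration count is $\sqrt p$ times a polylogarithmic function of the sample size, the scale of the design and the prior variance. Once the residual is below $r$, it also certifies how close the computed lower bound, means and standard errors are to those of the exact variational solution. Poisson regression admits a similar count, with additional dependence on the largest fitted predictor variance.

The counts assume exact one-dimensional integration, and the constants were chosen for the proof and not tuned for practical use. We have not shown that the factor $\sqrt p$, or the power $L^4$ in the annealing phase, is optimal.
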